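# Learning Max-Margin Retrieval Embeddings in Optimal Dimension: Landscape, Convergence, and the Choice of Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense retrieval represents queries and documents by vectors whose dimension is tiny compared with the corpus. In principle this costs little. If a relevance matrix with $N$ queries and $n$ documents can be embedded with margin $\gamma$ in some dimension, then nearly the same margin is attainable in dimension $O(\gamma^{-2}\log n)$, however large $N$ is. Whether minimizing a contrastive loss finds such embeddings has remained open, and experiments give different answers for different losses. We answer this question for freely trained unit vectors. When the sigmoid loss of each query is raised to an explicit power and $d\gtrsim\gamma^{-2}\log n$, every second-order stationary point in dimension $d$ has margin $\gamma-O(\sqrt{\log n/d})$. Gradient descent converges to such a point from almost every initialization. For top-$k$ retrieval, this gives dimension $O(k\log n)$, which is optimal for $k\le\sqrt n$. The two standard losses fall short in the worst case. The plain sigmoid loss can have bad local minima at every temperature in dimension $\Theta(\gamma^{-4}\log n)$. For InfoNCE, even global minimizers can misrank documents in dimension $n^{1/4-o(1)}$ when $\gamma$ is a constant.

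## 1 Introduction

Learned embeddings are a standard tool for search, both in text (Karpukhin et al., 2020) and across modalities (Radford et al., 2021; Zhai et al., 2023). Each query and each document is mapped to a unit vector, and documents are ranked by their inner products with the query. The vectors are usually trained with InfoNCE (van den Oord et al., 2018) or the sigmoid loss (Zhai et al., 2023). Their dimension is in the hundreds or thousands, while the corpus may contain billions of documents.

This disparity has prompted work on how many dimensions retrieval needs. Weller et al. (2025) trained free embeddings with InfoNCE on all queries that have two relevant documents among $n$. The required dimension grew roughly like $n^{1/3}$. Wang et al. (2026) observed that dimension $2k$ can represent every top-$k$ task, and located the difficulty in optimization and generalization. Bangachev et al. (2026) proved that even the best margin $\gamma$ can nearly be attained in dimension $O(\gamma^{-2}\log n)$. They also found empirically that the sigmoid loss succeeds in far fewer dimensions than InfoNCE.

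These theorems describe which embeddings exist, and leave open which ones training finds. The construction of Bangachev et al. starts from an optimal high-dimensional solution, whereas training takes local steps on a nonconvex function of low-dimensional vectors. Their bound is also a demanding target. Top-$k$ retrieval has $\binom nk$ queries and margin of order $k^{-1/2}$. An analysis that pays for each query–document constraint in the Johnson–Lindenstrauss manner therefore gives dimension $k^2\log n$, while the optimum is $k\log n$. We determine when local optimization reaches the optimum. Our contributions are the following.

- We prove that the sigmoid loss, raised to a suitable power query by query, has no bad second-order stationary points in dimension $O(\gamma^{-2}\log n)$. Neither the power nor the temperature requires knowledge of $\gamma$.
- For each power $p$, we show that the boundary between benign and harmful landscapes lies at $d\gamma^2\asymp\max\{\log n,\,p^{-1}\log N\}$ in the worst case. In particular, no choice of temperature makes the plain sigmoid loss optimal.
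- We prove an exponential separation between InfoNCE and the sigmoid loss. It applies to global minimizers of InfoNCE, so a better optimizer cannot remove it.

## 2 Related Work

**Dimension and margin of embeddings.** The least dimension that realizes a sign matrix is its sign rank, which is at most $2k+1$ for rows with $k$ positive entries (Alon et al., 1985). Random projection realizes a matrix of margin $\gamma$ in dimension $O(\gamma^{-2}\log(Nn))$ (Ben-David et al., 2002). The closest work to ours is Bangachev et al. (2026). They obtain margin $(1-\epsilon)\gamma$ in dimension $O(\epsilon^{-4}\gamma^{-2}\log\min\{N,n\})$ by projecting only the documents and recovering the queries through convex duality. Our proof uses the same dual certificate. Bangachev et al. (2025) characterize global minimizers of the sigmoid loss when each query has one relevant document. Our InfoNCE result is related to the softmax bottleneck (Yang et al., 2018), which limits the distributions that low-rank logits can express. We show that this limitation can force ranking errors even when the ranking itself is easy to express.

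**Landscapes of low-rank optimization.** Training free embeddings is a factorization in the sense of Burer and Monteiro (2003). For generic smooth semidefinite programs, second-order stationary points are optimal once the rank is of the order of the square root of the number of constraints (Boumal et al., 2020). This order is necessary (Waldspurger and Waters, 2020). At smaller rank, Mei et al. (2017) bound the gap for linear objectives by testing the Hessian along a Gaussian image of an optimal solution. We adapt their technique. Liu et al. (2026) extend such bounds to further classes of constraints. Tsikouras et al. (2024) reach the Johnson–Lindenstrauss guarantee by optimizing over distributions of projections. None of these results gives a margin guarantee at a dimension independent of the number of queries.

## 3 Problem Setup

This section defines the retrieval model, the losses and the training algorithm.

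**Notations.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x_+=\max\{x,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a unit vector $u$, put $P_u=I-uu^\top$. We assume $n,d\ge2$ throughout.

**Definition 3.1 (Retrieval Model).** A relevance matrix is $Y\in\{\pm1\}^{N\times n}$, where $Y_{ij}=1$ means that document $j$ is relevant to query $i$. An embedding in dimension $d$ is a point
$$\theta=(u_1,\dots,u_N,v_1,\dots,v_n)\in(\mathbb S^{d-1})^{N+n}.$$
Its scores and margins are
$$s_{ij}=\langle u_i,v_j\rangle,\qquad z_{ij}=Y_{ij}s_{ij},\qquad \mu_i=\min_j z_{ij},\qquad \mu(\theta)=\min_i\mu_i .$$
The optimal margin $\gamma$ is the maximum of $\mu$ over embeddings in all dimensions.

This is the free embedding model of Weller et al. (2025) and Bangachev et al. (2026). Fix unit vectors $u_i^*,v_j^*\in\mathbb R^D$ that attain $\gamma$. The choice $v_j=e_j$, $u_i=Y_{i,:}/\sqrt n$ shows that $n^{-1/2}\le\gamma\le1$. If every query has at most $k$ relevant documents, then $\gamma\ge(10k)^{-1/2}$. To see this, normalize $(e_j,1)$ for document $j$ and $(2\cdot\mathbf 1_S,-1)$ for a query with relevant set $S$.

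**Loss functions.** Let $\ell(x)=\log(1+e^{-x})$. For an inverse temperature $\beta>0$ and a power $p\ge1$, define
$$L_p(\theta)=\sum_{i=1}^N F_i^{\,p},\qquad F_i=\sum_{j=1}^n\ell(\beta z_{ij}).$$
The case $p=1$ is the sigmoid loss with zero bias. Raising grouped losses to a power is an established device, used for instance in the $p$-norm push of Rudin (2009).

For InfoNCE we take the usual form for several positives (Khosla et al., 2020). With $R_i=\{j:Y_{ij}=1\}$, it is
$$L_{\rm NCE}(\theta)=-\sum_{i=1}^N\frac1{|R_i|}\sum_{j\in R_i}\log\frac{e^{\beta s_{ij}}}{\sum_{l=1}^n e^{\beta s_{il}}}.$$

**Training algorithm.** Gradients and Hessians are Riemannian, on the product of spheres. A point is *second-order stationary* if its gradient vanishes and its Hessian is positive semidefinite. Every local minimum has this property. Gradient descent is the iteration
$$\theta^{(t+1)}=\operatorname{normalize}\big(\theta^{(t)}-\eta\operatorname{grad}L_p(\theta^{(t)})\big),$$
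where each of the $N+n$ vectors is normalized separately.

The temperature faces two opposing demands. If $\beta$ is small, many nearly satisfied constraints outweigh one violated constraint. If $\beta$ is large, the loss is so stiff that low-dimensional vectors can lock one another in place. Raising $p$ emphasizes the worst queries while adding much less stiffness than raising $\beta$ would.

## 4 Main Results

Our positive result holds under the following condition.

**Condition 4.1.** Put
$$\Lambda=\max\Big\{\log 2n,\ \frac{\log N}{p}\Big\},\qquad \delta=\max\Big\{\frac\Lambda\beta,\ \frac{\beta}{d-1}\Big\}.$$
Suppose that (1) $1\le p\le\gamma^{-2}$, and (2) $\delta\le\gamma/14$.

Part (2) asks that $14\Lambda/\gamma\le\beta\le\gamma(d-1)/14$. This window is nonempty exactly when $(d-1)\gamma^2\ge196\Lambda$. No randomness or genericity of $Y$ is assumed.

**Theorem 4.1 (Benign Landscape).** *Under Condition 4.1, the following hold.*

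1. *Every second-order stationary point of $L_p$ has margin greater than $\gamma-14\delta$.*
2. *For every sufficiently small $\eta>0$ and almost every initialization, gradient descent converges to such a point.*
3. *From any initialization, $\operatorname{poly}(N,n,d)$ gradient and negative-curvature steps on $\log L_p$ reach a point with margin greater than $\gamma-14\delta$.*

Repeated rows can be merged without changing $\gamma$. Once this is done, a suitable power removes the dependence on $N$.

**Corollary 4.1 (Optimal Dimension).** *Let $Y$ have distinct rows, and set*
$$p=\max\Big\{1,\frac{\log N}{\log 2n}\Big\},\qquad\beta=\sqrt{(d-1)\log 2n}.$$
*If $0<\epsilon\le1$ and $d\ge1+196\,\epsilon^{-2}\gamma^{-2}\log 2n$, then all conclusions of Theorem 4.1 hold with margin greater than*
$$\gamma-14\sqrt{\frac{\log 2n}{d-1}}\ \ge\ (1-\epsilon)\gamma .$$

When $N<n$, one can instead merge repeated columns and apply the corollary to $Y^\top$.

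For top-$k$ retrieval, the corollary gives $d=O(\epsilon^{-2}k\log n)$. Bangachev et al. (2026, Theorem 1.5) prove that, for $n\ge3k$, embedding all $k$-subsets with margin $\mu>0$ requires
$$d\ge \frac{c\,k\log(n/k)}{\log\big(1+2/(\mu\sqrt k)\big)}\tag{1}$$
for a universal $c>0$. Hence, for fixed $\epsilon<1$ and $k\le\sqrt n$, no method improves on our dimension by more than a constant factor.

The next theorem shows that the term $p^{-1}\log N$ in $\Lambda$ is also necessary.

**Theorem 4.2 (Harmful Landscape).** *For all integers $k\ge1$, $m\ge3$ and $d\ge2$, there is a relevance matrix with distinct rows and*
$$N=d\big((2m)^k+2\big),\qquad n=4kmd,\qquad \frac1{6\sqrt k}\le\gamma\le\frac1{\sqrt k},$$
*that has the following property. If $p\ge1$ and*
$$\frac{\log N}{p}\ge8\max\Big\{\log 2n,\ \frac dk\Big\},$$
*then for every $\beta>0$, the loss $L_p$ in dimension $d$ has a local minimum with margin at most $N^{-1/4}$.*

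For example, take $m\ge k\ge40p$ and $d=\lfloor k^2\log(2m)/(8p)\rfloor$. Then $2n\le(2m)^5$, the hypothesis holds, and $d\gamma^2=\Theta(\Lambda)$. For $k<40p$, the matrix of all $k$-subsets has $\Lambda=\Theta(\log n)$, and (1) applies. Thus, for every power, the requirement $d\gamma^2\gtrsim\Lambda$ is sharp in the worst case. At $p=1$, the example has $d=\Theta(\gamma^{-4}\log n)$.

InfoNCE can fail at exponentially larger dimensions.

**Theorem 4.3 (Failure of InfoNCE).** *For every $d\ge2$, there is a relevance matrix with $N=d+1$ distinct rows, $n=O(d^4\log d)$ columns and $\gamma\ge1/\sqrt{10}$ that has the following property. For every $\beta\ge1$ and every global minimizer of $L_{\rm NCE}$ in dimension $d$, some query scores an irrelevant document at least as high as a relevant one. The same holds at every point whose loss is within $1/n$ of the minimum.*

The last sentence covers approximate joint minimization over the embeddings and a learned $\beta\ge1$. On the same matrix, Theorem 4.1 shows that the plain sigmoid loss already attains a constant margin in dimension $O(\log d)$.

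**Comparison with other results.** First, Corollary 4.1 turns the existence theorem of Bangachev et al. (2026) into a guarantee for every local minimum of an explicit loss. It also improves their $\epsilon^{-4}$ to $\epsilon^{-2}$, although a finer analysis of random projection may give that improvement too. Second, the Johnson–Lindenstrauss dimension $\gamma^{-2}\log(Nn)$ of Ben-David et al. (2002) turns out to be the worst-case threshold for the plain sigmoid loss. Passing below it requires a change of loss. Third, Bangachev et al. (2026) suggest that InfoNCE underperforms because its minimizers need not be correct embeddings. Theorem 4.3 proves that this mechanism can persist up to polynomial dimension.

## 5 Proof Sketch

We describe the two difficulties in Theorem 4.1 and then the constructions behind the lower bounds. Full proofs are in the appendix.

### 5.1 Moving each query along its dual certificate

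We need a direction of negative curvature at any stationary point with poor margin. Following Mei et al. (2017), we move each document along a Gaussian image of its optimal vector. The first difficulty is that the outer power adds a term of size $p\beta$ to the curvature. Bounding this term crudely would cancel the benefit of $p$. We control it by choosing each query's direction according to its current loss.

**Definition 5.1 (Query Weights and Certificates).** Let $w(x)=-\ell'(x)=1/(1+e^x)$, and define
$$W_i=\sum_jw(\beta z_{ij}),\qquad q_{ij}=\frac{w(\beta z_{ij})}{W_i},\qquad \pi_i=F_i^{\,p-1}W_i,$$
$$A_i=\sum_jq_{ij}z_{ij},\qquad B_i=\sum_jq_{ij}|z_{ij}|,\qquad \Delta_i=\Big\|P_{u_i}\sum_jq_{ij}Y_{ij}v_j\Big\|,$$
$$c_i=\sum_jq_{ij}Y_{ij}v_j^*,\qquad g_i=\|c_i\|.$$

Since $\langle u_i^*,c_i\rangle\ge\gamma$, we have $\gamma\le g_i\le1$. The residual $\Delta_i$ vanishes at stationary points.

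**Lemma 5.1 (Expected Curvature).** *Assume Condition 4.1. Let $G\in\mathbb R^{d\times D}$ have independent standard Gaussian entries. For any $r_1,\dots,r_N\ge0$, consider the tangent direction*
$$\dot u_i=\frac{r_i}{g_i}P_{u_i}Gc_i,\qquad \dot v_j=P_{v_j}Gv_j^* .$$
*The second derivative of $L_p$ along the corresponding geodesic satisfies*
$$\mathbb E\,L_p''\le p\beta(d-1)\sum_i\pi_i\Gamma_i,$$
*where*
$$\Gamma_i=-2r_ig_i+(r_i^2+1)(A_i+3\delta)+p\delta\,(g_i+B_i+r_i\Delta_i)^2 .$$

For a query with poor margin, $B_i=O(\gamma)$, so the outer power costs $O(p\delta g_i^2)$. With the speed $r_i=g_i/\gamma$, the gain $2r_ig_i$ is also quadratic in $g_i$. The cost is then an $O(\delta/\gamma)$ fraction of the gain for every $p\le\gamma^{-2}$.

### 5.2 Separating hard and easy queries

The second difficulty is that exponentially many easy queries may have $\Gamma_i>0$. The next lemma separates the roles of $n$ and $N$.

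**Lemma 5.2 (Concentration of the Weights).** *If $x\ge0$ and $\mu_i\le x$, then*
$$\sum_jq_{ij}(z_{ij})_+\le x+\frac{\log 2n}{\beta},\qquad \pi_i\ge2^{-p}e^{-p\beta x}.$$
*For every query, $\pi_i\le(ne^{-\beta\mu_i})^p$.*

Within a query, we lose $\log(2n)/\beta$. Across queries, the weights decay at rate $p\beta$, so their number costs only $\log N/(p\beta)$. A single query with poor margin therefore outweighs all the easy queries together.

### 5.3 Two harmful constructions

**Sigmoid loss.** The matrix in Theorem 4.2 is built so that both ends of the temperature window matter. When $\beta\gtrsim\gamma d$, a configuration of coordinate vectors is a local minimum with margin zero. When $\beta$ is smaller, the common queries pull together two documents that only a few rare queries distinguish.

**InfoNCE.** A small InfoNCE loss requires the relevant documents of each query to have almost equal scores. In our instance, this makes the $d+1$ queries approximately the facet normals of a simplex. Such vectors are positively dependent, so they cannot all prefer one fixed document to another.

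## 6 Conclusion

We have shown that local optimization finds nearly max-margin retrieval embeddings at the optimal dimension $O(\gamma^{-2}\log n)$, provided that the sigmoid loss is raised to a power for each query. In the worst case, the plain sigmoid loss needs the larger Johnson–Lindenstrauss dimension, and InfoNCE needs polynomial dimension.

Our analysis concerns free embeddings, full-batch training and a sigmoid loss with zero bias. The lower bounds use constructed matrices, so they do not establish the cubic law observed for the matrix of all document pairs. For plain gradient descent, we prove convergence without a rate. Extending the results to shared encoders and sampled negatives remains open.

# Appendix

## A Basic Calculation

In Appendices A and B, write $L=L_p$.

### A.1 Derivatives

We use the elementary bounds
$$0\le\ell''\le w\le\ell\le e^{-x},\qquad w(x)\le e^{-x_+},\qquad \ell(x)\le(2+2|x|)\,w(x),$$
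together with $w(x)\ge e^{-x}/2$ for $x\ge0$.

Along a geodesic with initial velocity $(\dot u_i,\dot v_j)$, we have $u_i''=-\|\dot u_i\|^2u_i$, and likewise for $v_j$. Therefore
$$z_{ij}'=Y_{ij}\big(\langle\dot u_i,v_j\rangle+\langle u_i,\dot v_j\rangle\big),\qquad z_{ij}''=2Y_{ij}\langle\dot u_i,\dot v_j\rangle-\big(\|\dot u_i\|^2+\|\dot v_j\|^2\big)z_{ij}.\tag{2}$$
The chain rule and $\ell''\le w$ give
$$F_i'=-\beta W_i\sum_jq_{ij}z_{ij}',\qquad F_i''\le\beta W_i\sum_jq_{ij}\big(\beta z_{ij}'^2-z_{ij}''\big).$$
Since $W_i\le F_i$, it follows that
$$\|\operatorname{grad}_{u_i}L\|=p\beta\pi_i\Delta_i,\tag{3}$$
$$L''\le p\beta\sum_i\pi_i\Big[\sum_jq_{ij}\big(\beta z_{ij}'^2-z_{ij}''\big)+p\beta\Big(\sum_jq_{ij}z_{ij}'\Big)^2\Big].\tag{4}$$

### A.2 Proof of Lemma 5.1

Put $x_i=r_ic_i/g_i$, so that $\|x_i\|=r_i$. Since $\mathbb E[(Gx)(Gy)^\top]=\langle x,y\rangle I$ and $\operatorname{tr}(P_{u_i}P_{v_j})=d-2+s_{ij}^2$, we have
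$$\mathbb E\langle\dot u_i,\dot v_j\rangle=(d-2+s_{ij}^2)\langle x_i,v_j^*\rangle,\qquad \mathbb E\|\dot u_i\|^2=(d-1)r_i^2,\qquad\mathbb E\|\dot v_j\|^2=d-1 .$$
Also $\sum_jq_{ij}Y_{ij}\langle x_i,v_j^*\rangle=r_ig_i$. Thus (2) yields
$$-\sum_jq_{ij}\,\mathbb Ez_{ij}''\le(d-1)\big[-2r_ig_i+(r_i^2+1)A_i\big]+2r_i .$$

The two summands of $z_{ij}'$ have variances at most $r_i^2$ and $1$. Hence $\mathbb Ez_{ij}'^2\le2(r_i^2+1)$.

For the last term of (4), use $P_{v_j}u_i=u_i-s_{ij}v_j$ to write
$$\sum_jq_{ij}z_{ij}'=\Big\langle\dot u_i,\sum_jq_{ij}Y_{ij}v_j\Big\rangle+\Big\langle G,\ u_ic_i^\top-\sum_jq_{ij}z_{ij}\,v_jv_j^{*\top}\Big\rangle .$$
The first term has standard deviation $r_i\Delta_i$. The matrix in the second has Frobenius norm at most $g_i+B_i$. The second moment of the sum is therefore at most $(g_i+B_i+r_i\Delta_i)^2$.

Substitute these three bounds into (4). The lemma follows from $2r_i\le r_i^2+1$ and $1\le\beta\le(d-1)\delta$. ∎

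### A.3 Proof of Lemma 5.2

If $\mu_i\le x$ and $x\ge0$, then $W_i\ge w(\beta x)\ge e^{-\beta x}/2$. This gives $\pi_i\ge W_i^p\ge2^{-p}e^{-p\beta x}$. It also gives
$$\sum_jq_{ij}e^{\beta(z_{ij})_+}\le\frac n{W_i}\le2ne^{\beta x},$$
and Jensen's inequality proves the first claim. Finally, $\pi_i\le F_i^p\le(ne^{-\beta\mu_i})^p$. ∎

## B Benign Landscape

### B.1 Margin of stationary points

The following quantitative statement implies part 1 of Theorem 4.1.

**Lemma B.1.** *Assume Condition 4.1, and let $\kappa=\delta^2/(16N^2n^2)$. If $\|\operatorname{grad}L\|\le\kappa L$ and $\operatorname{Hess}L\succeq-\kappa L\cdot I$ at $\theta$, then $\mu(\theta)>\gamma-14\delta$.*

*Proof.* Let $\pi_\star=\max_i\pi_i$ and $\gamma_0=\gamma-11\delta$. Since $\beta\ge1$, we have $F_i\le4\beta W_i$, and so
$$L\le4\beta N\pi_\star.\tag{5}$$

Suppose that some query has $\mu_i\le\gamma_0-3\delta$. This threshold is nonnegative, and $\beta\delta\ge\Lambda$. Lemma 5.2 therefore gives $\pi_\star\ge2^{-p}e^{-p\beta\gamma_0}e^{3p\Lambda}$. Using $N\le e^{p\Lambda}$ and $4\le2n\le e^\Lambda$, we obtain
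$$N\big(ne^{-\beta\gamma_0}\big)^p\le N(2n)^pe^{-3p\Lambda}\pi_\star\le4^{-p}\pi_\star .\tag{6}$$
We divide the queries into three groups and choose $r_i$ in Lemma 5.1 for each group.

*Negligible queries.* These are the queries with $\pi_i\le\delta\pi_\star/(4pN)$. Take $r_i=0$. Then $\Gamma_i\le1+3\delta+4p\delta\le2p$, so their total contribution to $\sum_i\pi_i\Gamma_i$ is at most $\delta\pi_\star/2$.

For every other query, (3) and (5) give
$$\Delta_i\le\frac{\kappa L}{p\beta\pi_i}\le\frac{16N^2\kappa}{\delta}\le\gamma\delta.\tag{7}$$
Now move only $u_i$, in a standard Gaussian tangent direction. By (2), (4) and the Hessian assumption,
$$-\kappa L(d-1)\le p\beta\pi_i\big[\beta+(d-1)A_i+p\beta\Delta_i^2\big].$$
Together with (7) and $p\gamma^2\le1$, this gives
$$A_i\ge-3\delta.\tag{8}$$

*Hard queries.* These are the remaining queries with $\mu_i\le\gamma_0$. Take $r_i=g_i/\gamma\in[1,1/\gamma]$. Lemma 5.2 gives
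$$A_i\le\sum_jq_{ij}(z_{ij})_+\le\gamma-10\delta .$$
Since $B_i=2\sum_jq_{ij}(z_{ij})_+-A_i$, inequalities (7) and (8) give $B_i+r_i\Delta_i\le2\gamma$. Hence
$$p(g_i+B_i+r_i\Delta_i)^2\le p\gamma^2(r_i+2)^2\le5(r_i^2+1).$$
Moreover, $2r_ig_i=2\gamma r_i^2\ge\gamma(r_i^2+1)$. Therefore
$$\Gamma_i\le(r_i^2+1)\big(-\gamma+(\gamma-10\delta)+3\delta+5\delta\big)\le-4\delta .$$

*Easy queries.* These are the remaining queries with $\mu_i>\gamma_0$. Take $r_i=1$ and put $x=\beta(\mu_i-\gamma_0)>0$. Lemma 5.2 gives $A_i\le\mu_i+\delta$. Also $(g_i+B_i+\Delta_i)^2\le5$ and $1/\beta\le\delta$. Thus
$$\Gamma_i\le2(\mu_i-\gamma_0)+5p\delta\le\delta(2x+5p)\le5p\delta e^{px}.$$
On the other hand, $\pi_i\le(ne^{-\beta\gamma_0})^pe^{-px}$. By (6), the easy queries contribute at most $5p4^{-p}\delta\pi_\star\le\frac54\delta\pi_\star$.

A query attaining $\pi_\star$ is not negligible. By (6), it is not easy either, so it is hard. Adding the three groups gives
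$$\sum_i\pi_i\Gamma_i\le\Big(-4+\frac12+\frac54\Big)\delta\pi_\star<-2\delta\pi_\star .$$

However, $r_i^2\le n$ for all $i$, so the random direction has expected squared norm at most $2Nn(d-1)$. The Hessian assumption, Lemma 5.1 and (5) then give
$$\sum_i\pi_i\Gamma_i\ge-\frac{2Nn\,\kappa L}{p\beta}\ge-8N^2n\kappa\,\pi_\star\ge-\frac{\delta\pi_\star}2 .$$
This is a contradiction. ∎

### B.2 Convergence of gradient descent

We prove part 2 of Theorem 4.1. Let $T_\eta$ be the update map. The product of spheres is compact. Hence, for small $\eta$, the differential of $T_\eta$ is invertible everywhere, and
$$L(T_\eta\theta)\le L(\theta)-\tfrac\eta2\|\operatorname{grad}L(\theta)\|^2,\qquad\|T_\eta\theta-\theta\|\le\eta\|\operatorname{grad}L(\theta)\|.$$

Convergence follows by the standard argument of Absil et al. (2005). The values $L^{(t)}$ decrease to a limit $L_\infty$. If they reach it, the iteration is stationary from then on. Otherwise, we use that $L$ is analytic. The Łojasiewicz inequality and compactness give $c>0$ and $\alpha\in(0,1)$ such that $\|\operatorname{grad}L\|\ge c|L-L_\infty|^\alpha$ near the level set $\{L=L_\infty\}$. For large $t$, concavity then yields
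$$(L^{(t)}-L_\infty)^{1-\alpha}-(L^{(t+1)}-L_\infty)^{1-\alpha}\ge\tfrac12(1-\alpha)c\,\eta\,\|\operatorname{grad}L(\theta^{(t)})\|.$$
The gradient norms are thus summable, and the iterates converge to a stationary point.

Lee et al. (2019, Theorem 2) prove the following for a $C^1$ self-map of a manifold whose differential is everywhere invertible. The initial points that converge to a fixed point where the differential has an eigenvalue of modulus greater than one form a null set. At a stationary point, $DT_\eta=I-\eta\operatorname{Hess}L$. So the limit is second-order stationary for almost every initialization. ∎

### B.3 A polynomial number of steps

We prove part 3. Let $f=\log L$. Along a unit-speed geodesic, $|z_{ij}^{(k)}|\le2^k$. Also $|\ell^{(k)}|\le\ell$ for $k\le3$. It follows that $|f''|,|f'''|\le\rho:=C(p\beta)^3$ for a universal constant $C\ge1$.

If $\|\operatorname{grad}f\|>\kappa$, take a geodesic step of length $\kappa/\rho$ against the gradient. Otherwise, if $\operatorname{Hess}f$ has an eigenvalue below $-\kappa$, take a step of the same length along its eigenvector. Choose the sign so that the first derivative is nonpositive. By Taylor's theorem, either step decreases $f$ by at least $\kappa^3/(3\rho^2)$.

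The range of $f$ has length at most $2p\beta$, because $\log\ell$ is $1$-Lipschitz. The procedure therefore stops within $6p\beta\rho^2/\kappa^3$ steps. This is polynomial, since $p\le n$, $\beta\le d$ and $\delta\ge d^{-1/2}$. At termination, the inequality $f''\le L''/L$ shows that Lemma B.1 applies. ∎

### B.4 Proof of Corollary 4.1

Suppose that the rows of $Y$ realize every sign pattern on a set $S\subseteq[n]$. Then $\|\sum_{j\in S}\chi_jv_j^*\|\ge\gamma|S|$ for every $\chi\in\{\pm1\}^S$. Averaging the square over $\chi$ gives $|S|\le\gamma^{-2}$.

By Sauer's lemma (Sauer, 1972), a family of subsets of $[n]$ with VC dimension $h$ has at most $(n+1)^h$ members. Hence $N\le(2n)^{\gamma^{-2}}$, and the chosen $p$ is at most $\gamma^{-2}$. For the chosen parameters, $\Lambda=\log 2n$ and $\delta=\sqrt{\log(2n)/(d-1)}\le\epsilon\gamma/14$. So Condition 4.1 holds. ∎

## C Harmful Landscape

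This appendix proves Theorem 4.2.

### C.1 The relevance matrix

We first define a sign matrix $H$ with $h_1=(2m)^k+2$ rows and $h_2=4km$ columns. Its columns are indexed by $\tau=(c,l,\alpha,\omega)\in[k]\times[m]\times\{\pm1\}^2$. It has a *common* row for each $\sigma=(\chi_c,l_c)_{c\in[k]}\in(\{\pm1\}\times[m])^k$, and two *rare* rows indexed by $+$ and $-$. The entries are
$$H_{\sigma\tau}=\alpha\chi_c\big(2\cdot\mathbf 1[l=l_c]-1\big),\qquad H_{\pm,\tau}=\pm\omega .$$
Every row and every column sums to zero. The rows are distinct because $m\ge3$.

Restricted to the common rows, columns with different $c$ are orthogonal. So that submatrix has squared norm at most $4m(2m)^k$. The rare rows are orthogonal to the common rows, and their submatrix has squared norm $8km\le4m(2m)^k$. Hence
$$\|H\|\le\sqrt{h_1h_2/k}.\tag{9}$$

Queries are pairs $(a,\sigma)$ and documents are pairs $(b,\tau)$, where $a,b\in[d]$ and $\sigma$ now ranges over all rows of $H$. Set
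$$Y_{(a,\sigma),(b,\tau)}=\begin{cases}1,&a=b,\\ H_{\sigma\tau},&a\ne b.\end{cases}$$
The rows of $Y$ are distinct. The only block consisting entirely of ones identifies $a$, and any other block identifies $\sigma$.

Fix $a\neq b$. By (9), every embedding satisfies the spectral bound (cf. Forster, 2002)
$$\frac1{h_1h_2}\sum_{\sigma,\tau}z_{(a,\sigma),(b,\tau)}\le\frac{\|H\|}{\sqrt{h_1h_2}}\le\frac1{\sqrt k}.\tag{10}$$
Thus $\gamma\le k^{-1/2}$.

For the lower bound, work in $(\mathbb R^{m+1})^k\oplus\mathbb R$ and define the following vectors.

- For a common row, $x_\sigma$ has $c$-th block $\chi_c(\sqrt2e_{l_c},1)$ for every $c$, and last coordinate $0$.
- For the rare rows, $x_\pm$ has last coordinate $\pm1$ and is zero elsewhere.
- For a column, $y_\tau$ has $c$-th block $\alpha(\sqrt2e_l,-1)$ and last coordinate $\omega$, and is zero elsewhere.

Then $\langle x_\sigma,y_\tau\rangle=H_{\sigma\tau}$. The vectors $(x_\sigma,2e_a)$ and $(y_\tau,e_b)$ have inner product $H_{\sigma\tau}+2\cdot\mathbf 1[a=b]$, which has the correct sign and magnitude at least $1$. The product of their norms is at most $\sqrt{5(3k+4)}\le6\sqrt k$. So $\gamma\ge1/(6\sqrt k)$.

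### C.2 Low temperature

Suppose that $\beta\ge2d/\sqrt k$. Define $\theta_0$ by $u_{a\sigma}=e_a$ and $v_{b\tau}=e_b$. Its margin is zero. We show that it is a local minimum. O'Carroll et al. (2022) use similar coordinate configurations for linear objectives.

First take $p=1$. Let $\mathcal T$ be the submanifold on which $u_{a\sigma}=u_a$ does not depend on $\sigma$ and $v_{b\tau}=v_b$ does not depend on $\tau$. On $\mathcal T$,
$$\frac{L_1}{h_1h_2}=\sum_a\ell(\beta\langle u_a,v_a\rangle)+\frac12\sum_{a\ne b}\big[\ell(\beta\langle u_a,v_b\rangle)+\ell(-\beta\langle u_a,v_b\rangle)\big].$$
The point $\theta_0$ minimizes each summand, so it minimizes $L_1$ on $\mathcal T$.

A tangent direction is normal to $\mathcal T$ when $\sum_\sigma\dot u_{a\sigma}=0$ and $\sum_\tau\dot v_{b\tau}=0$ for all $a,b$. The rows and columns of $H$ are balanced. So at any point of $\mathcal T$, the gradient in $u_{a\sigma}$ does not depend on $\sigma$, and the gradient in $v_{b\tau}$ does not depend on $\tau$. Hence first derivatives in normal directions vanish throughout $\mathcal T$.

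Consider the second derivative at $\theta_0$ in a normal direction. The terms with $a=b$ are at their minimum, so they contribute nonnegatively. By (2), each term with $a\ne b$ contributes
$$\frac{\beta^2}4\big(\langle\dot u_{a\sigma},e_b\rangle+\langle e_a,\dot v_{b\tau}\rangle\big)^2-\beta H_{\sigma\tau}\langle\dot u_{a\sigma},\dot v_{b\tau}\rangle .$$
The cross terms in the square cancel when summed over $\sigma$ and $\tau$. The matrix $(\mathbf 1[a\ne b])_{a,b}$ has norm $d-1$. Writing $\dot u$ and $\dot v$ for the stacked velocities, we obtain from (9)
$$\begin{aligned}L_1''&\ge\frac{\beta^2}4\big(h_2\|\dot u\|^2+h_1\|\dot v\|^2\big)-\beta(d-1)\sqrt{\frac{h_1h_2}k}\,\|\dot u\|\|\dot v\|\\&\ge\frac\beta4\Big(\beta-\frac{2(d-1)}{\sqrt k}\Big)\big(h_2\|\dot u\|^2+h_1\|\dot v\|^2\big).\end{aligned}$$
Thus the Hessian at $\theta_0$ is positive definite on the normal space.

Every point near $\theta_0$ is the endpoint of a short normal geodesic from a nearby point of $\mathcal T$. Along that geodesic, the first derivative starts at zero, and by continuity the second derivative is nonnegative. Hence $\theta_0$ is a local minimum of $L_1$.

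For general $p$, Jensen's inequality gives $L_p\ge N(L_1/N)^p$. Equality holds at $\theta_0$, where all $F_i$ coincide. So $\theta_0$ is also a local minimum of $L_p$.

### C.3 High temperature

Suppose that $\beta<2d/\sqrt k$. We show that every stationary point, and in particular every global minimum, has margin $\mu\le N^{-1/4}$. We may assume that $\mu>0$.

Fix $a\ne b$. By (10), some document $j=(b,\tau)$ satisfies
$$\frac1{h_1}\sum_\sigma z_{(a,\sigma),j}\le\frac1{\sqrt k}.$$
Let $j'$ be the document obtained from $j$ by flipping $\omega$. Columns $j$ and $j'$ of $Y$ differ in exactly $2(d-1)$ rows. Any one of these rows shows that $\|v_j-v_{j'}\|\ge2\mu$.

Freeze the $u_i$ and $F_i$ at their current values. Define the convex function
$$\Phi(v)=\sum_iF_i^{\,p-1}\ell\big(\beta Y_{ij}\langle u_i,v\rangle\big)$$
on $\mathbb R^d$, and define $\widetilde\Phi$ in the same way with $j'$. Stationarity gives $\nabla\Phi(v_j)=-\lambda v_j$ and $\nabla\widetilde\Phi(v_{j'})=-\lambda'v_{j'}$, where $\lambda'>0$ and
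$$\lambda=\beta\sum_iF_i^{\,p-1}w(\beta z_{ij})\,z_{ij}\ge\beta\mu\sum_\sigma w(\beta z_{(a,\sigma),j})^p\ge\beta\mu\,2^{-p}h_1e^{-p\beta/\sqrt k}.$$
The last step uses $w(x)\ge e^{-x}/2$ and Jensen's inequality.

Since $\ell(-x)-\ell(x)=x$, the difference $\widetilde\Phi-\Phi$ is linear. Call its gradient $f$. A positive margin implies $F_i\le n$, so $\|f\|\le2d\beta n^{p-1}$. Monotonicity of $\nabla\Phi$ gives
$$0\le\langle\nabla\Phi(v_j)-\nabla\Phi(v_{j'}),\,v_j-v_{j'}\rangle=-\frac{\lambda+\lambda'}2\|v_j-v_{j'}\|^2+\langle f,v_j-v_{j'}\rangle .$$
It follows that $\lambda\mu\le\|f\|$. Using $2d\le n$, $\beta<2d/\sqrt k$ and $N=dh_1$, we get
$$\mu^2\le\frac{d\,(2n)^pe^{2pd/k}}{N}.$$
The hypothesis of the theorem gives $d(2n)^p\le(2n)^{2p}\le N^{1/4}$ and $e^{2pd/k}\le N^{1/4}$. Hence $\mu\le N^{-1/4}$. ∎

## D Failure of InfoNCE

This appendix proves Theorem 4.3.

### D.1 The relevance matrix

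Let $K=d+1$. Choose an integer $M=O(d^3\log d)$ such that
$$\xi:=\frac{5+\log M}M\le\frac1{200d^3}.$$
There are $K$ topics with $M$ documents each, and two further documents named $+$ and $-$. Query $a\in[K]$ is relevant to every document except $-$ and those of topic $a$. Thus $n=KM+2$, and each query has $1/\rho:=dM+1$ relevant documents.

Assign $(-2e_a,1)$ to query $a$, assign $(e_b,1)$ to the documents of topic $b$, and assign $(0,\pm1)$ to document $\pm$. Normalizing these vectors shows that $\gamma\ge1/\sqrt{10}$.

Define
$$\psi(y)=\log(1+e^{-y}/d),\qquad \bar y=\beta K/d\ge1,\qquad \mathcal E=L_{\rm NCE}-K\log(1/\rho).$$
The function $\psi$ is convex and decreasing.

### D.2 An upper bound on the minimum

A regular simplex inscribed in $\mathbb S^{d-1}$ has all heights equal to $K/d$. Move one vertex along the sphere toward another until the simplex degenerates. By continuity, the smallest height takes every value in $(0,K/d]$. Choose an inscribed simplex whose smallest height is $y_0/\beta$, where $y_0=\min\{\bar y,\log M\}$.

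Place topic $b$ at vertex $b$, and place both further documents at a vertex of smallest height. Let $u_a$ be the outward unit normal of the facet opposite vertex $a$. Shift the logits of query $a$ so that they vanish on this facet, which does not change the loss. Its partition function is then at most
$$dM+2+Me^{-y_0}\le\rho^{-1}(1+\rho)(1+e^{-y_0}/d).$$
Over all queries, only one relevant logit is nonzero, and it equals $-y_0$. Since $\psi(y_0)\le\psi(\bar y)+1/(dM)$, we obtain
$$\min\mathcal E\le K\psi(y_0)+\rho(K+y_0)\le K\psi(\bar y)+\frac{3+\log M}M .\tag{11}$$

### D.3 Structure of near-minimizers

Take any embedding whose loss is within $1/n\le1/M$ of the minimum. Let $\bar v_b$ be the mean vector of topic $b$, and define
$$x_{ab}=\beta\Big\langle u_a,\ \bar v_b-\frac1d\sum_{c\ne a}\bar v_c\Big\rangle,\qquad y_a=-x_{aa},\qquad V_a=\sum_{b\ne a}\big(e^{x_{ab}}-1-x_{ab}\big)\ge0 .$$
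Since $\sum_{b\ne a}x_{ab}=0$, we have
$$t_a:=\log\Big(\frac1d\sum_{b=1}^Ke^{x_{ab}}\Big)=\log\Big(1+\frac{V_a+e^{-y_a}}d\Big)\ge\psi(y_a).$$

We apply Jensen's inequality as in the proof that the simplex minimizes cross-entropy (Lu and Steinerberger, 2022), but keep the remainders. Subtract $\frac\beta d\sum_{c\ne a}\langle u_a,\bar v_c\rangle$ from all logits of query $a$, and let $x_{a+}$ be the resulting logit of document $+$. Apply Jensen's inequality within each topic, and drop document $-$ from the denominator. The loss of query $a$ is then at least
$$\log\big(dMe^{t_a}+e^{x_{a+}}\big)-\rho x_{a+}=\log\frac1\rho+\log\big((1-\rho)e^{t_a}+\rho e^{x_{a+}}\big)-\rho x_{a+}\ge\log\frac1\rho+(1-\rho)t_a .$$
By (11),
$$(1-\rho)\sum_at_a\le K\psi(\bar y)+\frac{4+\log M}M\le1 .$$
In particular, $\rho\sum_at_a\le2\rho\le1/M$. Therefore
$$\sum_at_a\le K\psi(\bar y)+\xi.\tag{12}$$

Let $\bar v=K^{-1}\sum_b\bar v_b$. Then $y_a=\bar y\,\langle u_a,\bar v-\bar v_a\rangle$ and $K^{-1}\sum_a\|\bar v_a-\bar v\|^2\le1$. So $\sum_ay_a\le K\bar y$. Put
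$$D_a=\psi(y_a)-\psi(\bar y)-\psi'(\bar y)(y_a-\bar y)\ge0 .$$
Since $\psi'(\bar y)<0$, inequality (12) implies
$$\sum_a\big[\,t_a-\psi(y_a)+D_a\big]\le\xi .\tag{13}$$

On $[1/2,1]$, we have $\psi''(y)=de^{-y}/(d+e^{-y})^2\ge1/(7d)$. If $y_a\le1/2$, then
$$D_a=\int_{y_a}^{\bar y}(y-y_a)\psi''(y)\,dy\ge\frac1{56d}>\xi,$$
which contradicts (13). Thus $y_a>1/2$ for every $a$.

It follows that $t_a-\psi(y_a)\ge\log(1+V_a/K)$. By (13), $V_a\le2K\xi<1/(48d^2)$. The function $e^x-1-x$ increases away from zero and is at least $x^2/3$ on $[-1,1]$. Hence
$$y_a>\frac12,\qquad |x_{ab}|<\frac1{4d}\quad\text{for all }b\ne a.\tag{14}$$

### D.4 A ranking error

The $d+1$ vectors $u_a/y_a\in\mathbb R^d$ are linearly dependent. Choose coefficients with $\sum_a\lambda_au_a/y_a=0$, scaled so that $\max_a|\lambda_a|=1$ and some coefficient equals $1$.

The sum $\sum_a\lambda_ax_{ab}/y_a$ does not depend on $b$. Call its value $-c$. Since $x_{bb}/y_b=-1$, inequality (14) gives
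$$|\lambda_b-c|\le\sum_{a\ne b}\frac{|x_{ab}|}{y_a}<\frac12\qquad\text{for every }b .$$
Applying this to the coefficient that equals $1$ shows that $c>1/2$. Hence every $\lambda_b$ is positive. Finally,
$$\sum_a\frac{\lambda_a}{y_a}\langle u_a,\,v_+-v_-\rangle=0 .$$
Some query therefore has $\langle u_a,v_-\rangle\ge\langle u_a,v_+\rangle$. Document $+$ is relevant to this query and document $-$ is not. ∎
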